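# Sharp Rates for Proximal and Federated Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Random Reshuffling (ProxRR) minimizes an average of $n$ smooth convex losses plus a convex regularizer, using one proximal step per epoch. For strongly convex problems, its known squared-distance error after $T$ epochs is of order $\kappa V/(\mu^2T^2)$. Here $\mu$ is the strong convexity constant, $\kappa$ is the condition number, and $V$ combines the norm and the variance of the gradients at the solution. We improve this to

$$\frac{V}{\mu^2}\min\Big\{\frac1T,\frac{\kappa}{T^2}\Big\}$$

for the same algorithm and under weaker assumptions. The gain can approach a factor of $n$. We prove that no epoch-wise schedule of admissible stepsizes does better. We also determine the worst-case size of the limiting neighborhood for every constant stepsize, and the optimal last-iterate objective gap. The latter is of order $\kappa V/(\mu T^2)$ even when $T<\kappa$. These bounds match up to absolute constants. Finally, we obtain the same optimal rates for Federated Random Reshuffling (FedRR).

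## 1 Introduction

Many learning problems combine a large sum of losses with a penalty or a constraint. Gradients of the losses are usually cheap, while the proximal operator of the second term may be expensive. In federated learning, for example, evaluating it takes a round of communication. It is therefore useful to know how much can be achieved with one evaluation per pass through the data.

We consider the problem

$$\min_{x\in\mathbb R^d}\Big[P(x):=f(x)+\psi(x)\Big],\qquad f:=\frac1n\sum_{i=1}^nf_i,\qquad n\ge2. \tag{1}$$

The first assumption below is always in force. The second is used only where stated.

**Assumption 1.** Each $f_i$ is convex with an $L_i$-Lipschitz gradient, $\psi$ is proper, closed and convex, and $P$ has a minimizer $x_*$.

**Assumption 2.** The average $f$ is $\mu_f$-strongly convex and $\psi$ is $\mu_\psi$-strongly convex, where $\mu_f,\mu_\psi\ge0$ and $\mu:=\mu_f+\mu_\psi>0$.

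We write $L:=\max_iL_i$, $\bar L:=\frac1n\sum_iL_i$, $\kappa:=L/\mu$, $\bar\kappa:=\bar L/\mu$ and $r_0:=\|x_0-x_*\|^2$. The gradients at the solution enter through

$$\beta:=\|\nabla f(x_*)\|,\qquad \sigma^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)-\nabla f(x_*)\|^2,\qquad V:=\beta^2+\frac{\sigma^2}{n}.$$

For a stepsize $\gamma$, we call $h:=\gamma n$ the *epoch stepsize*. The symbols $O$ and $\Omega$ hide absolute constants only.

**Proximal random reshuffling.** Mishchenko, Khaled and Richtárik (2021) introduced the following method, in which $\operatorname{prox}_{h\psi}(x):=\arg\min_z\{h\psi(z)+\frac12\|z-x\|^2\}$.

> **Algorithm 1 (ProxRR).** For $t=0,\dots,T-1$:
> 1. Draw a fresh uniform permutation $(\pi_0,\dots,\pi_{n-1})$ of $\{1,\dots,n\}$ and set $x_t^0=x_t$.
> 2. For $k=0,\dots,n-1$, set $x_t^{k+1}=x_t^k-\gamma_t\nabla f_{\pi_k}(x_t^k)$.
> 3. Set $x_{t+1}=\operatorname{prox}_{\gamma_tn\psi}(x_t^n)$.

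If every $f_i$ is $\mu$-strongly convex and $\gamma\le1/L$, their Theorems 1 and 2 give

$$\mathbb E\|x_T-x_*\|^2\le(1-\gamma\mu)^{nT}r_0+\kappa h^2V. \tag{2}$$

They prove a similar bound for strongly convex $\psi$.

Liu and Zhou (2024) need only $f$ to be strongly convex, and obtain a last-iterate objective gap of $\tilde O(\bar LV/(\mu^2T^2))$. Their stepsizes are at most of order $1/(n\sqrt{L\bar L})$, so this rate takes effect after about $\sqrt{\kappa\bar\kappa}$ epochs. Li (2026) improves the variance term when the Hessian is Hölder continuous, and proves that a term $\beta^2/(\mu^2T^2)$ is unavoidable with constant stepsizes. That lower bound is a factor $\kappa$ below the tuned form of (2).

**Random reshuffling with large stepsizes.** More is known when $\psi=0$. Liu (2026) showed that the noise term of the averaged iterate is of order $\gamma\sigma^2\min\{1,\gamma n\bar L\}$ for stepsizes up to order $1/L$, and treated quadratic growth by restarting. Chen and Zhang (2026) and Liu, Guo and Han (2026) studied the last iterate. Cha et al. (2023) proved constant-stepsize lower bounds for strongly convex problems. The survey of Emmanouilidis (2027, Section 3.1) reports a matching small-epoch upper bound by Kim et al.

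In all of these works $\beta=0$. With a regularizer, the inner loop moves toward a minimizer of $f$, which is in general not $x_*$. The survey lists the strongly convex composite rate as tight in $n$ and $T$ only. It lists lower bounds for FedRR, and for the $\beta$ term in the convex case, as open.

## 2 Contributions

**A smaller neighborhood.** The proof of (2) charges each inner step for its deviation from a reference path, using the curvature bound $L$. This can overestimate the error by a factor of $n$.

**Example 1.** Let $f_i(x)=\frac L2x^2+\beta x$, $\psi(x)=-\beta x$ and $\gamma=1/L$. Then $x_*=0$, and every epoch ends at squared distance $(n-1)^2\beta^2/L^2$ from it. The right-hand side of (2) is $n^2\beta^2/(L\mu)$ plus a vanishing term. This is accurate for $\mu=L$. Now add an independent coordinate with curvature $\mu=L/n$. The limiting error is unchanged, but the bound grows by a factor of $n$.

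We show that this loss can always be avoided. For $h\mu\le1$, Theorem 2 replaces $\kappa h^2V$ in (2) by a constant multiple of

$$\min\Big\{\bar\kappa,\frac1{h\mu}\Big\}\,h^2V.$$

It allows every $\gamma\le1/L$ and does not require any individual $f_i$ to be strongly convex. Theorem 3 gives a matching lower bound for every such stepsize.

**Decreasing stepsizes.** Theorem 4 gives one schedule whose last iterate has squared distance $O\big(V\mu^{-2}\min\{1/T,\bar\kappa/T^2\}\big)$ and objective gap $O(\bar LV/(\mu^2T^2))$. These terms have no logarithmic factors, and the initial error decays on a scale of $1+\kappa/n$ epochs.

**Lower bounds for all schedules.** Theorem 5 gives a three-dimensional problem on which no schedule beats either rate. It also settles the dependence on $\beta$ in the convex case.

**Application to federated learning.** Theorem 6 transfers the upper bounds and the lower bound for all schedules to FedRR.

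**Scope.** Our contribution concerns $\psi\neq0$. Unlike (2), our upper bounds use a fresh permutation in each epoch, so they do not cover Shuffle Once. The lower bounds concern ProxRR and FedRR with deterministic stepsizes in $(0,1/L]$ that are constant within each epoch. We have not optimized the absolute constants, and they are large.

## 3 Preliminaries

Fix an epoch with stepsize $\gamma\le1/L$ and condition on $x_t$. We use the limit points of Mishchenko et al. (2020, 2021),

$$x_*^k:=x_*-\gamma\sum_{j<k}\nabla f_{\pi_j}(x_*),\qquad k=0,\dots,n,$$

and the errors $w_k:=x_t^k-x_*^k$. Since $x_*=\operatorname{prox}_{h\psi}(x_*^n)$, it suffices to control $w_n$.

Let $D_{f_i}(x,y):=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. The earlier analysis uses a *shuffling radius*, which measures this divergence along the limit points. We instead use a quantity that depends on the actual iterates and keeps the signs of the errors.

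**Definition 1 (Dissipation and shuffling work).** The dissipation $S$ and the shuffling work $Q$ of the epoch are

$$S:=\gamma\sum_{k=0}^{n-1}\mathbb E\,D_{f_{\pi_k}}(x_t^k,x_*),$$

$$Q:=\max_{0\le k<n}\ \gamma\sum_{l=k}^{n-1}\mathbb E\big\langle\nabla f_{\pi_l}(x_t^l)-\nabla f_{\pi_l}(x_*),\,x_*^l-x_*^k\big\rangle .$$

These quantities control both the final error and its movement within the epoch.

**Lemma 1.** We have

$$\mathbb E\|w_n\|^2\le\|x_t-x_*\|^2-2S+2Q,\qquad \mathcal M^2:=\frac1n\sum_{k=0}^{n-1}\mathbb E\|w_n-w_k\|^2\le2S+2Q .$$

Our main observation is that summation by parts bounds $Q$ in terms of $\mathcal M$. Combined with Lemma 1, this gives an inequality that can be solved for $Q$ without introducing a smoothness constant.

**Theorem 1.** Let $\gamma\le1/L$ and $\omega:=\min\{1,h\bar L\}$. Then

$$Q\le\tfrac12S+127\,\omega h^2V .$$

The proofs of all statements are in the supplementary material.

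## 4 Theory for strongly convex objectives

Define

$$\mathcal R(\gamma):=\frac{\gamma}{\mu}\min\{1,\gamma n\bar L\}\,(n\beta^2+\sigma^2)+\frac{\mu_f}{\mu}\gamma^2n^2\beta^2=\frac h\mu\big(\omega V+h\mu_f\beta^2\big).$$

When $h\mu_f\le1$, the second term is at most the first.

**Theorem 2.** Let Assumption 2 hold and set $C:=7\cdot10^4$. With any constant stepsize $\gamma\le1/L$, ProxRR satisfies

$$\mathbb E\|x_T-x_*\|^2\le\Big(1+\frac{\gamma\mu n}{256}\Big)^{-T}r_0+C\,\mathcal R(\gamma).$$

If every $f_i$ is $\mu_f$-strongly convex, with $\mu_f=0$ allowed, then also

$$\mathbb E\|x_T-x_*\|^2\le2(1-\gamma\mu_f)^{2nT}(1+\gamma\mu_\psi n)^{-2T}r_0+2C\,\mathcal R(\gamma).$$

**Comparison with earlier bounds for ProxRR.** We always have $\mathcal R(\gamma)\le2\bar\kappa h^2V$. Hence Theorem 2 implies, up to constants, both (2) and its counterpart for strongly convex $\psi$. At $\gamma=1/L$ we have

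$$\mathcal R(\gamma)\le\Big(\frac1n+\frac1\kappa\Big)\kappa h^2V,$$

so the neighborhood shrinks by a factor of order $\min\{n,\kappa\}$. Under strong convexity of the average alone, the admissible stepsize is up to $n$ times larger than that of Liu and Zhou (2024).

**Comparison with proximal SGD.** The standard neighborhood bound for proximal SGD is $2\gamma\sigma^2/\mu$ (Mishchenko et al., 2021, Theorem 3). The variance term in (2) can exceed it by a factor of order $n$, whereas the variance term in $\mathcal R(\gamma)$ never exceeds it. If $n\beta^2\le\sigma^2$ and $h\mu\le1$, ProxRR therefore matches the distance guarantee of proximal SGD up to constants, with $n$ times fewer proximal steps.

## 5 Tightness for every constant stepsize

For $n\ge2$, $L\ge2\mu>0$ and $\beta,\sigma\ge0$, let $\mathcal F(n,L,\mu,\beta,\sigma)$ be the class of problems (1) with the given $\beta$ and $\sigma$ in which every $f_i$ is $L$-smooth and $\mu$-strongly convex. This is the setting of (2). On this class we take $\bar L=L$ and $\mu_f=\mu$.

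**Theorem 3.** For every $\gamma\in(0,1/L]$, there is a problem in $\mathcal F(n,L,\mu,\beta,\sigma)$ on which ProxRR, started at $x_*$, satisfies

$$\liminf_{T\to\infty}\mathbb E\|x_T-x_*\|^2=\Omega(\mathcal R(\gamma)).$$

Thus $\mathcal R(\gamma)$ has the correct joint dependence on $\gamma,n,L,\mu,\beta$ and $\sigma$.

## 6 Extensions

**Decreasing stepsizes.** Fix $T\ge3$ and set

$$m:=\lfloor T/3\rfloor,\qquad \bar h:=\min\Big\{\frac nL,\frac1\mu\Big\},\qquad t_0:=\frac{1024}{\mu\bar h},\qquad \eta:=\min\Big\{\frac1{5\bar L},\frac1{\mu T}\Big\}.$$

Choose the epoch stepsizes in three consecutive phases:

1. Use $\bar h$ for $T-2m$ epochs.
2. Use $\bar h\,t_0/(t_0+j)$ for $j=1,\dots,m$.
3. Use $\eta(m-j)/m$ for $j=0,\dots,m-1$.

The first two phases follow Stich (2019). The third is the linear decay used for last iterates by Zamani and Glineur (2023) and Defazio et al. (2023).

**Theorem 4.** Let Assumption 2 hold. This schedule satisfies $\gamma_t\le1/L$ for all $t$. For an absolute constant $c>0$,

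$$\mathbb E\|x_T-x_*\|^2=O\Big(e^{-\frac{cnT}{\kappa+n}}r_0+\frac V{\mu^2}\min\Big\{\frac1T,\frac{\bar\kappa}{T^2}\Big\}\Big),$$

$$\mathbb E[P(x_T)-P(x_*)]=O\Big(\Big(\mu+\frac{\bar L}T\Big)e^{-\frac{cnT}{\kappa+n}}r_0+\frac{\bar LV}{\mu^2T^2}\Big).$$

The number of epochs, and hence of proximal steps, needed to reach squared distance $\varepsilon\le r_0$ is therefore

$$O\bigg(\Big(1+\frac\kappa n\Big)\log\frac{2r_0}\varepsilon+\min\bigg\{\frac V{\mu^2\varepsilon},\sqrt{\frac{\bar\kappa V}{\mu^2\varepsilon}}\bigg\}\bigg).$$

**Arbitrary schedules.** In the next theorem the problem is chosen before the stepsizes. It therefore also covers schedules tuned with full knowledge of the problem.

**Theorem 5.** Let $T\ge1$ and $r_0\ge V\mu^{-2}\min\{1/T,\kappa/T^2\}$. There are a problem on $\mathbb R^3$ in $\mathcal F(n,L,\mu,\beta,\sigma)$ and a point $x_0$ with $\|x_0-x_*\|^2=r_0$ such that, for all deterministic $\gamma_0,\dots,\gamma_{T-1}\in(0,1/L]$,

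$$\mathbb E\|x_T-x_*\|^2=\Omega\Big(e^{-\frac{4nT}\kappa}r_0+\frac V{\mu^2}\min\Big\{\frac1T,\frac\kappa{T^2}\Big\}\Big),$$

$$\mathbb E[P(x_T)-P(x_*)]=\Omega\Big(\Big(\mu+\frac LT\Big)e^{-\frac{4nT}\kappa}r_0+\frac{LV}{\mu^2T^2}\Big).$$

The same bounds hold for every deterministic convex combination of $x_0,\dots,x_T$.

The polynomial terms match those of Theorem 4. For $n\le\kappa$, the exponential terms also match, up to the constant in the exponent. Some condition on $r_0$ is necessary, because very small stepsizes keep the error near $r_0$.

The two error measures behave differently for $T<\kappa$. The polynomial term of the distance does not depend on $L$. That of the objective gap does, even when $\beta=0$.

**Convex objectives.** Theorem 5 also gives a lower bound in terms of the initial distance.

**Corollary 1.** Let $L,D,V>0$ and $T\ge\sqrt{8V}/(LD)$. There is a problem satisfying Assumption 1, with any prescribed $\beta,\sigma$ such that $\beta^2+\sigma^2/n=V$ and with $\|x_0-x_*\|=D$, on which every schedule as above gives

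$$\mathbb E[P(x_T)-P(x_*)]=\Omega\big((LVD^4)^{1/3}\,T^{-2/3}\big).$$

Up to logarithms, this matches the leading term of Liu and Zhou (2024) for convex problems, including its dependence on $\beta$.

## 7 Federated learning

Suppose that $M$ devices each hold $n$ convex $L$-smooth losses $f_{mi}$. The goal is to minimize

$$P(x)=\frac1M\sum_{m=1}^MF_m(x)+R(x),\qquad F_m:=\frac1n\sum_{i=1}^nf_{mi}.$$

Let every $F_m$ be $\mu_f$-strongly convex, let $R$ be proper, closed and $\mu_\psi$-strongly convex, and assume $\mu=\mu_f+\mu_\psi>0$.

In a round of FedRR (Mishchenko et al., 2021), every device makes one pass from $x_t$ in its own independent random order. The server then applies $\operatorname{prox}_{\gamma_tnR}$ to the average of the results. In this section, $\bar L:=L$ and

$$\beta^2:=\frac1M\sum_m\|\nabla F_m(x_*)\|^2,\qquad\sigma^2:=\frac1{Mn}\sum_{m,i}\|\nabla f_{mi}(x_*)-\nabla F_m(x_*)\|^2 .$$

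**Theorem 6.** With these definitions, Theorems 2, 4 and 5 hold for FedRR, for every $M$. If $\sigma=0$ and $M$ is even, the problem in Theorem 5 can be chosen with $R=0$.

**Heterogeneous data.** When $R=0$, the quantity $\beta^2$ is the usual heterogeneity at the optimum. Its worst-case contribution to the squared distance after $T$ rounds is of exact order $\beta^2\mu^{-2}\min\{1/T,\kappa/T^2\}$. This includes local gradient descent, which is the case of identical losses within each device.

For constant local stepsizes, objective-gap lower bounds for Local SGD were proved by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024). The fixed-point error on quadratics was studied by Patel et al. (2024) and Wang (2026).

---

# Supplementary Material

## A Basic notions and preliminaries

Translate the problem so that $x_*=0$. When analyzing one epoch, we condition on $x_t$, assume $\gamma\le1/L$, and write

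$$g:=\nabla f(0),\quad \xi_i:=\nabla f_i(0)-g,\quad \phi_i:=D_{f_i}(\cdot,0),\quad \phi:=\frac1n\sum_i\phi_i,$$

$$y_k:=x_t^k,\quad z_k:=x_*^k=-\gamma\sum_{j<k}(g+\xi_{\pi_j}),\quad d_k:=\nabla\phi_{\pi_k}(y_k),\quad s_k:=\mathbb E\phi_{\pi_k}(y_k).$$

Thus $w_k=y_k-z_k$, $w_{k+1}=w_k-\gamma d_k$ and $S=\gamma\sum_ks_k$. We also set $\tau:=\gamma\sqrt n\,\sigma$ and $W:=h^2V=h^2\beta^2+\tau^2$. Since $L\le n\bar L$, we have $\gamma L\le\omega$.

### A.1 Standard inequalities

Each $\phi_i$ is convex and $L_i$-smooth, with minimum value $0$ at the origin. By Nesterov (2018, Theorem 2.1.5),

$$\|\nabla\phi_i(y)\|^2\le2L_i\phi_i(y),\qquad \langle\nabla\phi_i(y),y\rangle\ge\phi_i(y)+\frac{\|\nabla\phi_i(y)\|^2}{2L_i}. \tag{3}$$

Smoothness, Young's inequality and the first bound in (3) give

$$\phi_i(y')\le2\phi_i(y)+L_i\|y'-y\|^2. \tag{4}$$

The map $y\mapsto y-\gamma\nabla f_i(y)$ is nonexpansive, and it is $(1-\gamma\mu_f)$-Lipschitz if $f_i$ is $\mu_f$-strongly convex. The map $\operatorname{prox}_{h\psi}$ is $(1+h\mu_\psi)^{-1}$-Lipschitz. Optimality gives $-g\in\partial\psi(0)$, and $z_n=-hg$. Hence $\operatorname{prox}_{h\psi}(z_n)=0$ and

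$$(1+h\mu_\psi)\|x_{t+1}\|\le\|w_n\|. \tag{5}$$

### A.2 Two lemmas on random permutations

**Lemma 2.** We have $\mathbb E\|z_k\|^2\le W$ for all $k$, and $\frac1n\sum_{k<n}\mathbb E[L_{\pi_k}\|z_k\|^2]\le\bar LW$.

*Proof.* Since $\sum_i\xi_i=0$,

$$\mathbb E\xi_{\pi_j}=0,\qquad \mathbb E\langle\xi_{\pi_j},\xi_{\pi_l}\rangle=-\frac{\sigma^2}{n-1}\le0\quad(j\ne l). \tag{6}$$

Thus $\mathbb E\|z_k\|^2\le\gamma^2(k^2\beta^2+k\sigma^2)\le W$.

Given $\pi_k=i$, the preceding vectors are sampled without replacement from a population with mean $-\xi_i/(n-1)$ and second moment $(n\sigma^2-\|\xi_i\|^2)/(n-1)$. The same argument gives

$$\mathbb E\Big[\Big\|\sum_{j<k}\xi_{\pi_j}\Big\|^2\,\Big|\,\pi_k=i\Big]\le\frac{k^2\|\xi_i\|^2}{(n-1)^2}+k\frac{n\sigma^2-\|\xi_i\|^2}{n-1}\le\frac{kn\sigma^2}{n-1}.$$

Therefore $\mathbb E[L_{\pi_k}\|z_k\|^2]\le2\bar L\gamma^2\big(k^2\beta^2+\frac{kn\sigma^2}{n-1}\big)$. Averaging over $k$ proves the claim. ∎

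The next lemma uses an exchange argument in the manner of Nagaraj et al. (2019) and Sherman et al. (2021). Define

$$v_k:=d_k+\xi_{\pi_k},\qquad q_k^2:=\mathbb E\|v_k\|^2,\qquad q^2:=\frac1n\sum_{k<n}q_k^2.$$

By (3) and Minkowski's inequality,

$$q_k\le\sigma+\sqrt{2Ls_k},\qquad \gamma\sqrt n\,q\le\tau+\sqrt{2S},\qquad \gamma^2nq^2\le2\tau^2+4S. \tag{7}$$

**Lemma 3.** For $0\le j<n$ and $0\le k\le n$,

$$|\mathbb E\langle\xi_{\pi_j},y_k\rangle|\le2\gamma\sigma(q_j+q),\qquad \mathbb E\phi(y_j)\le2s_j+4L\gamma^2q^2.$$

*Proof.* Exchange the entries of $\pi$ in positions $j$ and $l$, and mark the resulting run with primes. The new permutation is also uniform.

At a position where the permutations agree, the distance between the runs does not increase. At a position $p\in\{j,l\}$,

$$y_{p+1}-y_{p+1}'=y_p-y_p'-\gamma(v_p-v_p'),$$

because $g$ cancels. Since $v_p'$ has the law of $v_p$,

$$\big(\mathbb E\|y_k-y_k'\|^2\big)^{1/2}\le2\gamma\big(q_j\mathbf 1_{j<k}+q_l\mathbf 1_{l<k}\big). \tag{8}$$

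The pair $(\pi_l,y_k)$ has the law of $(\pi_j,y_k')$. Hence

$$|\mathbb E\langle\xi_{\pi_j}-\xi_{\pi_l},y_k\rangle|=|\mathbb E\langle\xi_{\pi_j},y_k-y_k'\rangle|\le2\gamma\sigma(q_j+q_l).$$

Averaging over $l$ and using $\sum_l\xi_{\pi_l}=0$ gives the first claim.

For $k=j$, (4) and (8) give $\mathbb E\phi_{\pi_l}(y_j)=\mathbb E\phi_{\pi_j}(y_j')\le2s_j+4L\gamma^2q_l^2$. Averaging over $l$ gives the second claim. ∎

## B Proofs of Lemma 1 and Theorem 1

### B.1 Proof of Lemma 1

The second inequality in (3) and $\gamma L\le1$ give

$$\begin{aligned}\|w_{l+1}\|^2&=\|w_l\|^2-2\gamma\langle d_l,y_l\rangle+\gamma^2\|d_l\|^2+2\gamma\langle d_l,z_l\rangle\\&\le\|w_l\|^2-2\gamma\phi_{\pi_l}(y_l)+2\gamma\langle d_l,z_l\rangle.\end{aligned}$$

Sum over $l$ and use $z_0=0$ to obtain the first claim.

For the second, let $l\ge k$. Convexity gives $-\langle d_l,y_l-y_k\rangle\le\phi_{\pi_l}(y_k)-\phi_{\pi_l}(y_l)$, and (3) gives $\gamma^2\|d_l\|^2\le2\gamma\phi_{\pi_l}(y_l)$. Therefore

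$$\|w_{l+1}-w_k\|^2\le\|w_l-w_k\|^2+2\gamma\phi_{\pi_l}(y_k)+2\gamma\langle d_l,z_l-z_k\rangle.$$

The point $y_k$ depends only on $\pi_0,\dots,\pi_{k-1}$, so $\mathbb E\phi_{\pi_l}(y_k)=s_k$ for every $l\ge k$. Summing over $l$ gives $\mathbb E\|w_n-w_k\|^2\le2hs_k+2Q$. Now average over $k$. ∎

### B.2 Proof of Theorem 1

*A bound with $\bar L$.* By Young's inequality and (3),

$$\langle d_l,z_l-z_k\rangle\le\tfrac12\phi_{\pi_l}(y_l)+L_{\pi_l}\|z_l-z_k\|^2.$$

The pair $(\pi_l,z_l-z_k)$ has the law of $(\pi_{l-k},z_{l-k})$. Lemma 2 then gives

$$Q\le\tfrac12S+h\bar LW. \tag{9}$$

*A bound without $\bar L$.* Since $w_n-w_{j+1}=-\gamma\sum_{l>j}d_l$, changing the order of summation gives

$$\gamma\sum_{l=k}^{n-1}\langle d_l,z_l-z_k\rangle=\gamma\sum_{j=k}^{n-1}\langle g+\xi_{\pi_j},\,w_n-w_{j+1}\rangle.$$

By Cauchy–Schwarz, the terms containing $g$ contribute at most $h\beta\mathcal M$ in expectation. For the other terms, write

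$$w_n-w_{j+1}=y_n-y_{j+1}+\gamma\sum_{l>j}(g+\xi_{\pi_l}).$$

Lemma 3 and (6) give $\mathbb E\langle\xi_{\pi_j},w_n-w_{j+1}\rangle\le4\gamma\sigma(q_j+q)$. Summing and using (7),

$$Q\le h\beta\mathcal M+8\gamma^2n\sigma q\le h\beta\mathcal M+8\tau^2+8\tau\sqrt{2S}.$$

By Young's inequality and Lemma 1,

$$h\beta\mathcal M\le\frac{\mathcal M^2}{16}+4h^2\beta^2\le\frac{S+Q}8+4h^2\beta^2,\qquad 8\tau\sqrt{2S}\le\frac5{16}S+103\tau^2.$$

Thus $\frac78Q\le\frac7{16}S+111W$, so $Q\le\frac12S+127W$. Together with (9), this proves the theorem. ∎

## C Main convergence proofs

Lemma 1 and Theorem 1 imply

$$\mathbb E\|w_n\|^2\le\|x_t\|^2-S+254\,\omega W,\qquad \mathcal M^2\le3S+254W. \tag{10}$$

### C.1 A key lemma for strongly convex averages

The next lemma turns the term $-S$ in (10) into a contraction.

**Lemma 4.** If $f$ is $\mu_f$-strongly convex, then

$$h\mu_f\,\mathbb E\|w_n\|^2\le256S+1024\,\omega W+2h^3\mu_f\beta^2.$$

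*Proof.* Let $u_k:=\mathbb E\|y_k\|^2$ and $\bar u:=\frac1n\sum_{k<n}u_k$. Since $\phi(y)\ge\frac{\mu_f}2\|y\|^2$, Lemma 3 and (7) give

$$\mu_fu_k\le4s_k+8L\gamma^2q^2\quad(k<n),\qquad h\mu_f\bar u\le36S+16\,\omega W. \tag{11}$$

*Case $h\mu_f\le1$.* Write $w_n=(w_n-w_k)+y_k-z_k$ and average over $k$. Lemma 2 and (10) give

$$\mathbb E\|w_n\|^2\le3\mathcal M^2+3\bar u+3W\le9S+765W+3\bar u.$$

Here $h\mu_f\le\omega\le1$, because $\mu_f\le\bar L$. Hence (11) gives $h\mu_f\mathbb E\|w_n\|^2\le117S+813\,\omega W$.

*Case $h\mu_f>1$.* Now $\omega=1$. We have $y_{k+1}+\gamma(g+\xi_{\pi_k})=y_k-\gamma d_k$. Taking squared norms and using (3),

$$\|y_{k+1}\|^2+2\gamma\langle g+\xi_{\pi_k},y_{k+1}\rangle\le\|y_k\|^2-2\gamma\phi_{\pi_k}(y_k).$$

By Lemma 3,

$$u_{k+1}\le u_k-2\gamma s_k+2\gamma\beta\sqrt{u_{k+1}}+4\gamma^2\sigma(q_k+q).$$

From (7), (11) and Young's inequality,

$$4\gamma^2\sigma q_k\le\gamma s_k+12\gamma^2\sigma^2,\qquad 4\sigma q\le2\sigma^2+2q^2,$$

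$$\gamma s_k\ge\frac{\gamma\mu_f}4u_k-2\gamma^2q^2,\qquad 2\beta\sqrt{u_{k+1}}\le\frac{\mu_f}8u_{k+1}+\frac{8\beta^2}{\mu_f}.$$

Substituting these bounds gives

$$u_{k+1}\le\Big(1-\frac{\gamma\mu_f}4\Big)u_k+\frac{\gamma\mu_f}8u_{k+1}+\frac{8\gamma\beta^2}{\mu_f}+\gamma^2(14\sigma^2+4q^2).$$

If $u_{k+1}>u_k$, we may replace $u_k$ by $u_{k+1}$ on the right. Rearranging, multiplying by $8n$, and using (7) and $1/\mu_f<h$, we obtain

$$h\mu_fu_{k+1}\le64h^2\beta^2+112\tau^2+32(2\tau^2+4S)\le128S+176W.$$

If the sequence $(u_k)$ ever increases, then $u_n$ is at most its value after the last increase. Otherwise $u_n\le\bar u$, and (11) applies. In both cases $h\mu_fu_n\le128S+176W$. Finally, $w_n=y_n+hg$ gives $\mathbb E\|w_n\|^2\le2u_n+2h^2\beta^2$. ∎

### C.2 Proof of Theorem 2

Divide the inequality of Lemma 4 by $256$ and add the first inequality in (10):

$$\Big(1+\frac{h\mu_f}{256}\Big)\mathbb E\|w_n\|^2\le\|x_t\|^2+258\,h^2(\omega V+h\mu_f\beta^2).$$

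Now use (5), the bound $(1+h\mu_f/256)(1+h\mu_\psi)^2\ge1+h\mu/256$, and $256\cdot258\le C$. Taking full expectations,

$$\Big(1+\frac{h\mu}{256}\Big)\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2+\frac{h\mu}{256}\,C\mathcal R(\gamma). \tag{12}$$

Iterating (12) proves the first claim.

For the second, let $\tilde x_t$ be the run started at $x_*$ with the same permutations. The first claim gives $\mathbb E\|\tilde x_T\|^2\le C\mathcal R(\gamma)$. The Lipschitz bounds in Section A.1 give

$$\|x_T-\tilde x_T\|\le(1-\gamma\mu_f)^{nT}(1+h\mu_\psi)^{-T}\sqrt{r_0}.$$

Conclude with $\|x_T\|^2\le2\|x_T-\tilde x_T\|^2+2\|\tilde x_T\|^2$. ∎

## D Proofs for decreasing stepsizes

### D.1 The final phase

Lemma 5 is a version of the small-stepsize estimate of Liu and Zhou (2024). Lemma 6 combines it with the last-iterate argument of Shamir and Zhang (2013) and Orabona (2020). Neither uses strong convexity.

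**Lemma 5.** If $h\bar L\le1/5$, then for every $p\in\operatorname{dom}\psi$ determined before the epoch, conditionally on the past,

$$\mathbb EP(x_{t+1})-P(p)\le\frac{\|x_t-p\|^2-\mathbb E\|x_{t+1}-p\|^2}{2h}+3\bar Lh^2V+10h^2\bar L^2\phi(x_t).$$

*Proof.* Write $x=x_t$, $x^+=x_{t+1}$ and $G=\frac1n\sum_k\nabla f_{\pi_k}(y_k)$. Since $x^+=\operatorname{prox}_{h\psi}(x-hG)$,

$$\psi(x^+)-\psi(p)+\langle G,x^+-p\rangle\le\frac{\|x-p\|^2-\|x^+-p\|^2-\|x^+-x\|^2}{2h}.$$

Let $Y:=\frac1n\sum_kL_{\pi_k}\|y_k-x\|^2$. Convexity and smoothness of $f_{\pi_k}$ at $y_k$ give

$$f(x^+)-f(p)\le\langle G,x^+-p\rangle+\bar L\|x^+-x\|^2+Y.$$

Add these inequalities. Since $\bar L\le1/(2h)$, it remains to bound $\mathbb EY$.

We have $y_k-x=z_k-\gamma\sum_{j<k}d_j$. By Cauchy–Schwarz, (3) and (4),

$$\Big\|\gamma\sum_{j<k}d_j\Big\|^2\le\gamma^2n\bar L\sum_{j<n}\frac{\|d_j\|^2}{L_{\pi_j}}\le2h^2\bar L\,(2\phi(x)+Y).$$

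Lemma 2 gives $\mathbb EY\le2\bar LW+4h^2\bar L^2(2\phi(x)+\mathbb EY)$. Since $4h^2\bar L^2\le4/25$, we get $\mathbb EY\le3\bar LW+10h^2\bar L^2\phi(x)$. ∎

**Lemma 6.** Run $m$ epochs with $h_t=\eta(m-t)/m$ and $\eta\le1/(5\bar L)$, from a possibly random $x_0$ with $D^2:=\mathbb E\|x_0\|^2$. Then

$$\mathbb E[P(x_m)-P(x_*)]\le\frac{3D^2}{\eta m}+10\bar L\eta^2V.$$

*Proof.* Put $\Delta_t:=\mathbb E[P(x_t)-P(x_*)]$, $\delta_t:=\mathbb E\phi(x_t)$ and $\epsilon_t:=3\bar Lh_t^2V+10h_t^2\bar L^2\delta_t$. With sums ending at $m-1$, define

$$H_k:=\sum_{t\ge k}h_t,\qquad E_k:=\sum_{t\ge k}h_t\epsilon_t,\qquad A_k:=\frac1{H_k}\sum_{t\ge k}h_t\Delta_{t+1},\qquad\Sigma:=\sum_{t\ge0}\frac{\epsilon_t}{h_t}.$$

Multiply Lemma 5 by $h_t$ and sum, first with $p=x_*$ and then with $p=x_k$. This gives

$$H_0A_0\le\frac{D^2}2+E_0,\qquad A_k\le\Delta_k+\frac{E_k}{H_k}\quad(1\le k<m). \tag{13}$$

Since $H_{k-1}A_{k-1}=h_{k-1}\Delta_k+H_kA_k$, the second bound implies

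$$A_k\le A_{k-1}+E_k\Big(\frac1{H_k}-\frac1{H_{k-1}}\Big).$$

We have $A_{m-1}=\Delta_m$ and $h_t/H_t=2/(m-t+1)\le2\eta/(mh_t)$. Summing over $k$ therefore gives

$$\Delta_m\le\frac{D^2}{2H_0}+\sum_t\frac{h_t\epsilon_t}{H_t}\le\frac{D^2}{\eta m}+\frac{2\eta}m\Sigma. \tag{14}$$

Next, $\delta_0\le\bar LD^2/2$, and $\delta_t\le\Delta_t$ because $-g\in\partial\psi(0)$. The stepsizes decrease, so (13) gives

$$\sum_th_t\delta_t\le\frac{\eta\bar LD^2}2+H_0A_0\le D^2+\eta^2\Sigma.$$

Hence $\Sigma\le3\bar L\eta mV+10\bar L^2(D^2+\eta^2\Sigma)$. Since $10\eta^2\bar L^2\le2/5$, this yields $\Sigma\le5\bar L\eta mV+2D^2/(3\eta^2)$. Substitute into (14). ∎

### D.2 Proof of Theorem 4

All epoch stepsizes are at most $\bar h$, since $1/\bar L\le n/L$. Thus $\gamma_t\le1/L$ and $h\mu\le1$ throughout. In this range,

$$\mathcal R(\gamma)\le2\Phi(h),\qquad\Phi(h):=\frac V\mu\min\{h,h^2\bar L\}.$$

The function $\Phi$ is nondecreasing, and $\Phi(h)/h^2$ is nonincreasing.

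Let $e_j$ be the expected squared distance after $j$ epochs of the second phase, and put $h_j:=\bar ht_0/(t_0+j)$. Applying (12) to the first phase gives

$$e_0\le\rho r_0+2C\Phi(\bar h),\qquad\rho:=(1+\mu\bar h/256)^{-m}.$$

In the second phase, $h_j\mu/256=4/(t_0+j)$ and $t_0\ge1024$. For $x\ge12$ we have $(1+4/x)^{-1}\le(1-1/x)^3$. Thus (12) gives

$$(t_0+j)^3e_j\le(t_0+j-1)^3e_{j-1}+8C(t_0+j)^2\Phi(h_j).$$

Monotonicity of $\Phi(h)/h^2$ gives $(t_0+j)^2\Phi(h_j)\le(t_0+m)^2\Phi(h_m)$ for $0\le j\le m$. Telescoping yields

$$e_m\le\rho r_0+8C\Phi(h_m).$$

By (12), the expected squared distance stays below $\max\{e_m,2C\Phi(\eta)\}$ during the third phase. Since $m\ge T/5$, both $h_m$ and $\eta$ are $O(1/(\mu T))$. Since $n/(\kappa+n)\le\mu\bar h\le1$, we have $\rho\le e^{-cnT/(\kappa+n)}$. This proves the distance bound.

For the objective gap, apply Lemma 6 with $D^2=e_m$. We have $1/(\eta m)=O(\mu+\bar L/T)$, $\eta\le1/(\mu T)$, and

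$$\Big(\mu+\frac{\bar L}T\Big)\min\Big\{\frac1T,\frac{\bar\kappa}{T^2}\Big\}\le\frac{2\bar L}{T^2}.$$

The claim follows. ∎

## E Proofs of the lower bounds

Auxiliary notation in this section is independent of Sections A–D.

### E.1 The construction

Fix $s\ge1$ and $\vartheta\in[0,1]$. Set

$$K:=\min\{\kappa,s\},\qquad\theta:=K^{-1/2},\qquad\lambda:=\frac{\mu K}8,\qquad\bar a:=10^{-4}\frac{\sqrt{KV}}{\mu s}.$$

Let $\zeta_i:=\frac\sigma{\sqrt{n-1}}(1-n\mathbf 1_{i=1})$. These numbers have mean $0$ and variance $\sigma^2$. On $\mathbb R^3$, define

$$f_i(a,b,c):=\frac\mu2(a^2+b^2+c^2)+\frac\lambda2(b-\theta a)_+^2+\frac L{16}(c-\vartheta a)^2-(\beta+\zeta_i)b, \tag{15}$$

and let $\psi$ be the indicator of $\{b=c=0\}$.

Each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+2\lambda+L/4\le L$. The solution is $x_*=0$, and the problem belongs to $\mathcal F(n,L,\mu,\beta,\sigma)$.

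One-sided quadratics were used in reshuffling lower bounds by Rajput et al. (2020) and Cha et al. (2023). Here the quadratic is tilted relative to the constraint. It converts positive excursions of $b$ into an increase of $a$, which the projection does not undo. The third coordinate makes this error costly in objective value.

Consider an epoch with stepsize $\gamma\le1/L$. Put

$$\nu:=1-\gamma\mu\ge\tfrac12,\qquad\Gamma_k:=\gamma\sum_{j<k}\nu^j,\qquad\Gamma:=\Gamma_n=\frac{1-\nu^n}\mu,$$

$$B_k:=\gamma\sum_{j<k}\nu^{k-1-j}(\beta+\zeta_{\pi_j}).$$

**Lemma 7.** There is a set $\mathcal K\subseteq\{1,\dots,n-1\}$ with $\gamma|\mathcal K|\ge2\Gamma/9$ such that

$$\nu^{n-k}\,\mathbb E(B_k)_+\ge\Gamma\sqrt V/216\qquad\text{for all }k\in\mathcal K.$$

*Proof.* Fix $k$ and let $m:=\min\{k,n-k\}$. For $0\le j<n$, put $\alpha_j:=\nu^{k-1-j}\mathbf 1_{j<k}$, and let $\bar\alpha$ be the mean of these numbers. If $J$ is the position of index $1$ in $\pi$, then

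$$B_k=\beta\Gamma_k+Z,\qquad Z=\frac{\gamma n\sigma}{\sqrt{n-1}}(\bar\alpha-\alpha_J).$$

The position $J$ is uniform, so $\mathbb EZ=0$. Pairing positions $k-1-j$ and $k+j$ for $0\le j<m$ gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|=\frac{\gamma\sigma}{2\sqrt{n-1}}\sum_j|\alpha_j-\bar\alpha|\ge\frac{\sigma\Gamma_m}{2\sqrt n}.$$

Therefore $\mathbb E(B_k)_+\ge\max\{\beta\Gamma_k,\mathbb EZ_+\}\ge\Gamma_m\sqrt{V/5}$.

Let $N:=\min\{n,\lfloor1/(\gamma\mu)\rfloor\}\ge2$. Then $\nu^N\ge1/4$. Also $\gamma N\ge2\Gamma/3$, because $\Gamma\le\min\{h,1/\mu\}$.

Take $\mathcal K:=\{k:N/4\le n-k\le3N/4\}$. This set has at least $\lfloor N/2\rfloor\ge N/3$ elements. For $k\in\mathcal K$ we have $N/4\le m\le N$, so

$$\nu^{n-k}\Gamma_m\ge\gamma N/64\ge\Gamma/96.$$

Finally, $96\sqrt5<216$. ∎

**Lemma 8.** Start an epoch at $(a,0,0)$, where $a\ge0$ may be random but is independent of the permutation. The epoch ends at $(a^+,0,0)$ with

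$$(1+\vartheta^2)a^+\ge(1-\mu\Gamma)a\ge0. \tag{16}$$

If $\mu\Gamma\ge1/s$, then also

$$(1+\vartheta^2)\,\mathbb Ea^+\ge\min\big\{\bar a,\ (1-\mu\Gamma)\mathbb Ea+\mu\Gamma\bar a\big\}. \tag{17}$$

*Proof.* Denote the inner iterates by $(a_k,b_k,c_k)$, so that $a^+=a_n$. Define the nonnegative quantities

$$p_k:=\lambda(b_k-\theta a_k)_+,\qquad I_k:=\gamma\sum_{j<k}\nu^{k-1-j}p_j,\qquad U_k:=\nu^ka+\theta I_k.$$

The updates give $b_k=B_k-I_k$ and

$$\binom{a_{k+1}}{c_{k+1}}=A\binom{a_k}{c_k}+\binom{\gamma\theta p_k}0,\qquad A:=\nu\,\mathrm{Id}-\frac{\gamma L}8\binom{-\vartheta}1\binom{-\vartheta}1^{\!\top}.$$

The matrix $A$ has eigenvalue $\nu$ on $(1,\vartheta)$ and an eigenvalue $\nu'\in[0,\nu]$ on $(-\vartheta,1)$. Hence

$$(A^j)_{11}=\frac{\nu^j+\vartheta^2(\nu')^j}{1+\vartheta^2}\in\Big[\frac{\nu^j}{1+\vartheta^2},\ \nu^j\Big].$$

Since $c_0=0$, it follows that

$$\frac{U_k}{1+\vartheta^2}\le a_k\le U_k. \tag{18}$$

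This proves (16), because $\nu^n=1-\mu\Gamma$.

Now let $\mu\Gamma\ge1/s$. If $\mathbb EU_n\ge\bar a$, then (17) follows from (18). Otherwise,

$$\theta\,\mathbb EU_n\le\theta\bar a\le10^{-4}\,\Gamma\sqrt V.$$

By (18), $p_k\ge\lambda\big((B_k)_+-I_k-\theta U_k\big)$. Also $\nu^{n-k}I_k\le I_n$ and $\nu^{n-k}U_k\le U_n$. With $\ell:=\gamma|\mathcal K|$, Lemma 7 gives

$$\mathbb EI_n\ge\gamma\sum_{k\in\mathcal K}\nu^{n-k}\mathbb Ep_k\ge\lambda\ell\Big[\Big(\frac1{216}-10^{-4}\Big)\Gamma\sqrt V-\mathbb EI_n\Big].$$

We have $\lambda\ell\ge K/(36s)$ and $K\le s$, so $\lambda\ell/(1+\lambda\ell)\ge K/(37s)$. Since $\frac1{216}-10^{-4}\ge37\cdot10^{-4}$,

$$\theta\,\mathbb EI_n\ge10^{-4}\frac{\sqrt K}s\,\Gamma\sqrt V=\mu\Gamma\bar a.$$

Thus $\mathbb EU_n\ge(1-\mu\Gamma)\mathbb Ea+\mu\Gamma\bar a$, and (18) gives (17). ∎

### E.2 Proof of Theorem 3

*Case $h\mu\le1$.* Use (15) with $\vartheta=0$ and $s=1/(\mu\Gamma)$. By (17) and induction, the first coordinate of $x_T$ has mean at least $(1-(1-\mu\Gamma)^T)\bar a$. By Jensen's inequality, the limit inferior of $\mathbb E\|x_T\|^2$ is at least

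$$\bar a^2=10^{-8}\,V\min\{\kappa\Gamma^2,\Gamma/\mu\}.$$

This proves the claim, since $\Gamma\ge(1-e^{-h\mu})/\mu\ge h/2$ and $\mathcal R(\gamma)\le2V\min\{\kappa h^2,h/\mu\}$.

*Case $h\mu>1$.* Here $\mathcal R(\gamma)\le\gamma\sigma^2/\mu+2h^2\beta^2$. On $\mathbb R$, take $f_i(x)=\frac\mu2x^2+(\beta+\zeta_i)x$ and $\psi(x)=-\beta x$. Then $x_*=0$ and

$$x_{t+1}=\nu^nx_t+\beta(h-\Gamma)-\gamma\sum_{j<n}\nu^{n-1-j}\zeta_{\pi_j}.$$

Let $\bar\nu$ be the mean of $1,\nu,\dots,\nu^{n-1}$. For $t\ge1$, independence of the epochs and (6) give

$$\mathbb Ex_t\ge\beta(h-\Gamma),\qquad\operatorname{Var}x_t\ge\gamma^2\sigma^2\sum_{j<n}(\nu^j-\bar\nu)^2.$$

For $j\ge n/2$ we have $\nu^j\le e^{-1/2}<2/3$. Hence $h-\Gamma\ge\gamma\lfloor n/2\rfloor/3\ge h/9$. Pairing $j$ with $j+\lceil n/2\rceil$ gives

$$\sum_{j<n}(\nu^j-\bar\nu)^2\ge\frac1{18}\sum_{j<\lfloor n/2\rfloor}\nu^{2j}\ge\frac1{108\gamma\mu}.$$

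Thus $\mathbb Ex_t^2\ge h^2\beta^2/81+\gamma\sigma^2/(108\mu)$. ∎

### E.3 Proofs of Theorem 5 and Corollary 1

Use (15) with $s=2T$ and $\vartheta^2=1/s$. Start at $(\sqrt{r_0},0,0)$. The condition on $r_0$ ensures that $\sqrt{r_0}\ge\bar a$. Let $e_t$ be the mean of the first coordinate of $x_t$.

In each epoch, apply (16) if $\mu\Gamma<1/s$ and (17) otherwise. Both cases give

$$\min\{\bar a,e_{t+1}\}\ge(1-1/s)^2\min\{\bar a,e_t\}.$$

Since $(1-1/s)^s\ge1/4$, we obtain $e_t\ge\bar a/4$ for all $t\le T$. Inequality (16) also gives

$$e_t\ge(1+1/s)^{-T}(1-1/\kappa)^{nT}\sqrt{r_0}\ge\exp\big(-\tfrac12-\tfrac{2nT}\kappa\big)\sqrt{r_0}.$$

Both bounds are preserved under deterministic convex combinations. Jensen's inequality now proves the distance bound.

For the objective gap, note that

$$P(a,0,0)-P(x_*)\ge\Big(\frac\mu2+\frac L{32T}\Big)a^2,\qquad\Big(\mu+\frac LT\Big)\min\{\kappa,T\}\ge L.$$

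This proves Theorem 5.

For Corollary 1, take $\mu=(LV/(D^2T^2))^{1/3}$, which is at most $L/2$ by the condition on $T$. Then $r_0=D^2=\kappa V/(\mu^2T^2)$, so Theorem 5 applies. It gives the claim because $LV/(\mu^2T^2)=(LVD^4)^{1/3}T^{-2/3}$. ∎

## F Proofs for federated learning

### F.1 Upper bounds in Theorem 6

We use the product-space reformulation of Mishchenko et al. (2021), with an additional conditioning step to handle the independent local permutations.

Equip $(\mathbb R^d)^M$ with the inner product $\frac1M\sum_m\langle x_m,y_m\rangle$. In each round, draw independent uniform permutations $\rho_1,\dots,\rho_M,\pi$, and give device $m$ the order $\rho_m(\pi_0),\dots,\rho_m(\pi_{n-1})$. These orders are independent and uniform, as FedRR requires.

Given $\rho_1,\dots,\rho_M$, the round is exactly one ProxRR epoch for

$$\mathbf f_i(\mathbf x):=\frac1M\sum_mf_{m,\rho_m(i)}(x_m),\qquad\boldsymbol\psi(\mathbf x):=\begin{cases}R(x_1),&x_1=\dots=x_M,\\+\infty,&\text{otherwise.}\end{cases}$$

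In the chosen inner product, each $\mathbf f_i$ is convex and $L$-smooth, their average is $\mu_f$-strongly convex, and $\boldsymbol\psi$ is $\mu_\psi$-strongly convex. The constants $\beta$ and $\sigma$ are those of Section 7.

The average function, the regularizer, the solution and all these constants do not depend on $\rho_1,\dots,\rho_M$. Hence (12), Lemma 5 and the pathwise Lipschitz bounds hold in every round. Theorems 2 and 4 follow from these facts as before.

### F.2 Lower bounds in Theorem 6

Give every device the losses (15) and take $R=\psi$. The server's first coordinate is then an average of nonnegative variables, each satisfying (16) and (17). It satisfies the same inequalities, so the proof of Theorem 5 applies unchanged.

Finally, let $\sigma=0$, let $M$ be even, and take $R=0$. Give half of the devices the losses $f_i(a,b,c)$ and the other half the losses $f_i(a,-b,-c)$. The local gradients at the origin have norm $\beta$ and sum to zero, so $x_*=0$.

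The local runs are deterministic and are mirror images of each other. Averaging therefore sets $b=c=0$ and reproduces the ProxRR iterates. On the line $b=c=0$ the two objectives agree, so both bounds of Theorem 5 carry over. ∎
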